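# Classifying Low-Rank Nonsymmetric Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix defines a determinantal point process (DPP) when its principal minors are nonnegative, that is, when it lies in the class $P_0$. Scalable decompositions of nonsymmetric DPP (NDPP) kernels reach only the positive semidefinite (PSD) part of this class, and Gartrell et al. (2021) asked how to cover the rest. We prove that exactly one family is missing. Suppose that a real finite-rank kernel depends analytically on item parameters, and that an item has at least two degrees of freedom beyond its scale. Then the kernel is valid if and only if it has the same principal minors as a PSD kernel or a *Lorentzian* kernel, whose embeddings lie in a light cone. Lorentzian kernels express correlations that PSD kernels cannot, and their likelihood takes time linear in the number of items. The classification gives a Macchi–Soshnikov criterion for these nonsymmetric kernels. It also shows that analytic biorthogonal ensembles with at least two degrees of freedom are Hermitian. An approximate version holds for large random catalogs without any analyticity. In contrast, no efficient decomposition covers all of $P_0$, even very roughly, unless $\mathrm{NP}=\mathrm{coNP}$.

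## 1 Introduction

DPPs are a standard model for subsets of a catalog of $M$ items (Kulesza & Taskar, 2012). Symmetric kernels only make items repel each other. Nonsymmetric kernels also allow attraction (Brunel, 2018; Gartrell et al., 2019), but it is harder to ensure that they give nonnegative probabilities. Gartrell et al. (2021) introduced a decomposition that is valid by construction and supports learning in time linear in $M$. It generates the PSD kernels, which form a proper subset of $P_0$. They left open the problem of covering the remainder tractably.

The same gap appears in probability theory. A Hermitian correlation kernel defines a point process exactly when its spectrum lies in $[0,1]$ (Macchi, 1975; Soshnikov, 2000). Non-Hermitian kernels are usually validated one model at a time.

This paper contributes the following.

**Classification**: Our main result (Theorem 1) determines every valid analytic finite-rank kernel with at least two degrees of freedom per item. Real kernels are PSD or Lorentzian, and complex entries add only the Hermitian kernels. An explicit existence criterion for the corresponding continuous processes follows.

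**Learning**: We give an unconstrained parameterization of the Lorentzian family. Its likelihood and gradient take time linear in $M$, and it contains distributions that are far from every PSD NDPP.

**Finite catalogs**: When the left embeddings are sampled from a density, the two families asymptotically cover the nondegenerate $P_0$ kernels, even with adversarial right embeddings (Theorem 2). Some hypothesis is necessary. Unless $\mathrm{NP}=\mathrm{coNP}$, every efficient decomposition misses some DPPs by a total variation distance close to $1$ (Theorem 3).

## 2 Background

For $L\in P_0$, the DPP $\mathbb P_L$ gives the set $Y$ probability $\det(L_Y)/\det(I+L)$. Two kernels are *equivalent* if they have the same principal minors. A real matrix $C$ is PSD if $C+C^\top\succeq0$. Such matrices lie in $P_0$ (Gartrell et al., 2019, Lemma 1). A *PSD kernel* of inner dimension $K$ has the form $BCB^\top$ with $C\in\mathbb R^{K\times K}$ PSD. We write $B_Y$ for the rows of $B$ indexed by $Y$.

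Low-rank decompositions give each item its own parameter $x_i$. Once the shared parameters are fixed, they take the form

$$L_{ij}=L(x_i,x_j),\qquad L(x,y)=u(x)^\top w(y).\tag{1}$$

We call (1) an *analytic kernel of rank $K$* if $u,w:X\to\mathbb R^K$ are real-analytic on a connected open set $X\subseteq\mathbb R^\ell$, and each has linearly independent coordinate functions. Independence can always be arranged by lowering $K$. The kernel is *valid* if $[L(x_i,x_j)]\in P_0$ for all choices of the $x_i$.

The number of *degrees of freedom* is the maximal rank of the derivative of $x\mapsto[u(x)]$, where $[u]$ is the line through $u$. Equivalently, it is

$$\max_x\ \operatorname{rank}\,[u,\partial_1u,\dots,\partial_\ell u](x)-1 .$$

Having two degrees of freedom forces $K\ge3$. This setting includes the decompositions of Gartrell et al. (2019; 2021), and embeddings computed by neural networks with analytic activations. No relation between $u$ and $w$ is assumed.

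For arbitrary matrices, testing positivity of all principal minors is coNP-complete (Coxson, 1994). Poinas (2024) adapts the classical characterizations of $P_0$ to finite DPPs. These quantify over all sign patterns or all vectors in $\mathbb R^M$, and do not yield a parameterization. Lytvynov (2013) gives an existence criterion for kernels that are assumed to be Hermitian with respect to an indefinite inner product. To our knowledge, no classification without a symmetry assumption was known.

Three earlier ideas are important here.

- Orientations can determine a point configuration up to a projective map. Goaoc et al. (2018) prove this for planar measures whose supports have interior. Lemma 2 is a version for growing finite configurations.
- A general hyperplane section of a nondegenerate irreducible complex variety spans the hyperplane (Harris, 1992). Lemma 3 is a local real-analytic version.
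- As matrices, our Lorentzian kernels are copositive and positive subdefinite. Such matrices, and their membership in $P_0$, are known from the theory of pseudomonotone complementarity problems (Gowda, 1990; Crouzeix et al., 2000). Our contribution is to use them as DPP models and to prove that they complete the list.

## 3 The Lorentzian decomposition and scalable learning

We start from a convenient formula for minors. Let $B$ have rows $b_i^\top$ with $b_i\in\mathbb R^K$, and let $H\in\mathbb R^{K\times K}$. Define

$$\Delta_H(Y)=\det(B_YB_Y^\top)\,\det(N_Y^\top HN_Y),$$

where the columns of $N_Y$ form an orthonormal basis of $\{b_i:i\in Y\}^\perp$. Empty determinants equal $1$.

**Lemma 1.** *We have $\det(H+\sum_iz_ib_ib_i^\top)=\sum_Y\Delta_H(Y)\prod_{i\in Y}z_i$. If $H$ is invertible, then $\det(B_YH^{-1}B_Y^\top)=\Delta_H(Y)/\det H$.*

All proofs are in Appendix A. The lemma shows that $BH^{-1}B^\top$ is valid as soon as $\det H>0$ and $H$ is PSD on each hyperplane $b_i^\perp$. This leaves room for one negative direction.

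Let $K\ge2$ and $J=\operatorname{diag}(-1,1,\dots,1)$. A *Lorentzian kernel* is

$$L=V(J+F)^{-1}V^\top,\qquad F^\top=-F,\qquad\det(J+F)>0,\tag{2}$$

where each row $v=(v_1,v')$ of $V$ lies in the light cone $v_1\ge\|v'\|$.

The constraints are easy to remove. Take arbitrary $\theta_i\in\mathbb R^K$ and $\tau\in\mathbb R$, and an arbitrary skew-symmetric $A$ of order $K-1$. Let row $i$ of $V$ be $(\|\theta_i\|,\theta_{i2},\dots,\theta_{iK})$, and set

$$F=\begin{pmatrix}0&-f^\top\\ f&A\end{pmatrix},\qquad f=(1+e^\tau)(I+A)e_1.\tag{3}$$

**Proposition 1.** *Lorentzian kernels lie in $P_0$, and they are exactly the kernels generated by this parameterization. For $n$ observed sets of size at most $K'\le K$, the log-likelihood and its gradient take time $O(MK^2+K^3+nKK'^2)$. Conditioning on an item with $L_{ii}>0$ gives a PSD NDPP.*

By the last statement, inference algorithms for PSD kernels apply once one such item is fixed. The family is nevertheless new as a set of distributions. Consider a shopper who buys either a camera and a lens, $\{1,2\}$, or a phone, $\{3\}$, each with probability $1/2$.

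**Proposition 2.** *This distribution is a limit of Lorentzian NDPPs. Its total variation distance from every PSD NDPP exceeds $1/6$.*

## 4 Classification of valid kernels

We now show that there is no third family.

**Theorem 1.** *Let $L$ be a real analytic kernel of rank $K$ with at least two degrees of freedom. Then $L$ is valid if and only if it is equivalent to one of the following, with inner dimension $K$:*

1. *a PSD kernel $b(x)^\top Cb(y)$;*
2. *a Lorentzian kernel $v(x)^\top(J+F)^{-1}v(y)$.*

Necessity uses only the minors of orders $K$ and $K-1$. The theorem therefore applies to a decomposition that is valid by construction for any single catalog size $M\ge K$.

The proof has three ingredients. First, the minors of order $K$ equal $\det(U_Y)\det(W_Y)$, so the left and right embeddings have the same orientations. This ties them together.

**Lemma 2.** *Let $K\ge3$. Suppose that any $K$ of $u_1,u_2,\ldots\in\mathbb R^K$ are linearly independent, and that their directions are dense in a nonempty open subset of the sphere. For infinitely many $M$, let $w_1,\dots,w_M$, possibly depending on $M$, satisfy $\det(U_Y)\det(W_Y)>0$ for all $|Y|=K$. Then*

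$$w_i=d_iC_M\tilde u_i,\qquad \max_{i\le M}\frac{\|\tilde u_i-u_i\|}{\|u_i\|}\to0,$$

*with $d_i>0$ and $C_M$ invertible. If the $w_i$ do not depend on $M$, then $w_i=d_iCu_i$ for one invertible $C$.*

Second, by Lemma 1 the minors of order $K-1$ test $C^{-1}$ on the normals of hyperplanes spanned by embeddings. Two degrees of freedom provide enough of these hyperplanes.

**Lemma 3.** *Let $u$ be as in Theorem 1, and let $X'\subseteq X$ be open and dense. If $a\ne0$ is orthogonal to some $u(x)\neq0$, then $a$ is a limit of vectors $a'$ such that $a'^\perp$ is spanned by vectors $u(x')$ with $x'\in X'$.*

Third, the resulting inequalities determine the signature.

**Lemma 4.** *Let $H\in\mathbb R^{r\times r}$ with $r\ge2$ and $\det H>0$. Let $\mathcal B$ be a set of nonzero vectors spanning $\mathbb R^r$. Suppose that $a^\top Ha\ge0$ whenever $a$ is orthogonal to some $b\in\mathcal B$. Then the kernel $b^\top H^{-1}b'$ on $\mathcal B$ is PSD or equivalent to a Lorentzian kernel.*

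One degree of freedom is not enough. The kernel $(1+xy^2)^{K-1}$ on $(0,\infty)$ is valid, by Cauchy–Binet and the positivity of generalized Vandermonde determinants. Its minors of order $K$ are proportional to $\prod_{i<j}(x_i-x_j)^2(x_i+x_j)$, as in Borodin (1998). For $K\ge 2$ their square roots violate the three-term Plücker relation, so the minors are not of the form $\det(B_Y)^2$.

### 4.1 Existence criterion and complex kernels

Let $\mu$ have a positive Lebesgue density on $X$. A point process has *correlation kernel* $\mathcal K$ if its correlation functions with respect to $\mu$ are $\det[\mathcal K(x_i,x_j)]$.

**Corollary 1.** *Let $\mathcal K$ be a real analytic kernel of finite rank with at least two degrees of freedom and $u,w\in L^2(\mu)$. It is a correlation kernel if and only if it is equivalent to $b(x)^\top Cb(y)$, where $\int bb^\top d\mu=I$ and*

$$\det C>0,\qquad\det(I-C)\ge0,\qquad a^\top C^{-1}a\ge\|a\|^2\ \text{ whenever } a\perp b(x)\ne0\text{ for some }x.$$

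For symmetric $C$ this is the Macchi–Soshnikov condition $0\prec C\preceq I$.

The definitions of Section 2 also make sense for $\mathbb C^K$-valued $u,w$. Degrees of freedom are then counted by the real rank of the derivative of $[u]$. A *biorthogonal ensemble* is a probability density on $K$ points proportional to $\det(U_Y)\det(W_Y)$, with $u,w\in L^2(\mu)$.

**Corollary 2.** *Off the zero set of a nonzero analytic function, a valid complex analytic kernel of finite rank with at least two degrees of freedom is equivalent to a Hermitian PSD, a real PSD, or a Lorentzian kernel. In particular, every analytic biorthogonal ensemble with at least two degrees of freedom has a density of the form $|\det B_Y|^2$ almost everywhere.*

Thus, among analytic biorthogonal ensembles on connected domains, the non-Hermitian ones are necessarily one-dimensional.

## 5 Coverage of finite catalogs

A single $P_0$ matrix need not come from a valid analytic kernel. The same two families still appear.

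**Theorem 2.** *Fix $K\ge3$ and $\epsilon\in(0,1)$. Draw $u_1,u_2,\dots$ independently from a density that is positive on an open set $\Omega\subseteq\mathbb R^K$ and zero elsewhere. Almost surely, the following holds for all large $M$.*

*Let $W\in\mathbb R^{M\times K}$ be any matrix such that $L=UW^\top$ lies in $P_0$ and gives every $K$-set positive probability. Then there are a PSD or Lorentzian kernel $L'$ of inner dimension at most $K$, a set $E$ of at most $\epsilon M$ items, and a coupling of $Y\sim\mathbb P_L$ with $Y'\sim\mathbb P_{L'}$, such that*

$$\Pr(Y\setminus E\subseteq Y'\subseteq Y)\ge1-\epsilon .$$

In particular, if every inclusion probability is at most $\Lambda/M$, then $d_{\rm TV}(\mathbb P_L,\mathbb P_{L'})\le(1+\Lambda)\epsilon$.

### 5.1 Hardness of covering all kernels

A *generator* is a polynomial-time algorithm that maps $M$, in unary, and any seed of a prescribed polynomial length to a rational $M\times M$ matrix in $P_0$. It need not be low-rank or have the form (1). We do not require that good seeds be easy to find.

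**Theorem 3.** *Fix $\gamma\in(0,1)$. Suppose that, for some generator and all large $M$, every DPP on $M$ items is within total variation distance $1-\exp(-M^{1-\gamma})$ of the DPP of an output. Then $\mathrm{NP}=\mathrm{coNP}$.*

## 6 Conclusion

For analytic low-rank kernels with at least two degrees of freedom per item, the PSD decomposition needs exactly one companion, and the companion is equally scalable. Kernels of infinite rank, and kernels with one degree of freedom, remain unclassified. Theorem 2 is proved by compactness and gives no rate in $M$. Whether Lorentzian kernels improve prediction on real data is untested.

## A Proofs

### A.1 Proof of Lemma 1

The determinant is affine in each $z_i$. So the coefficient of $\prod_{i\in Y}z_i$ is the coefficient of $t^{|Y|}$ in $\det(H+tB_Y^\top B_Y)$. It vanishes if the rows of $B_Y$ are dependent. Otherwise, writing the matrix in an orthonormal basis adapted to their span shows that it equals $\Delta_H(Y)$.

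For the second claim, put $Z=\operatorname{diag}(z)$ and compare coefficients in

$$\det(I+ZBH^{-1}B^\top)=\det(H+B^\top ZB)/\det H.\qquad∎$$

### A.2 Proofs of Propositions 1 and 2

*Proposition 1.* Let $H=J+F$. If $v\ne0$ lies in the light cone and $a=(a_1,a')\perp v$, then $|a_1|v_1\le\|a'\|\|v'\|\le\|a'\|v_1$. Hence $a^\top Ha=a^\top Ja\ge0$. So $\Delta_H(Y)\ge0$ for nonempty $Y$, and Lemma 1 gives $L\in P_0$.

The parameterization of rows is onto the cone. Any skew $F$ has the block form (3) with $f=(I+A)y$ for some $y$. A Schur complement gives

$$\det H=\det(I+A)(\|y\|^2-1).$$

Thus $\det H>0$ means $\|y\|>1$. An orthogonal change of the last $K-1$ coordinates aligns $y$ with $e_1$.

The normalizer is $\det(H+V^\top V)/\det H$. Computing it and $VH^{-1}$ costs $O(MK^2+K^3)$. Each observed minor then costs $O(KK'^2)$. Reverse-mode differentiation has the same order of cost.

Finally, suppose $L_{ii}>0$. Put $N=N_{\{i\}}$ and $H'=N^\top HN$. Then $H'$ is PSD, and it is invertible by Lemma 1. The value $\Delta_H(Y\cup\{i\})$ is a constant multiple of $\Delta_{H'}(Y)$ computed from the rows of $VN$. So the conditional process has the PSD kernel $VNH'^{-1}N^\top V^\top$. ∎

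*Proposition 2.* Take $K=2$, rows $(s,s)$, $(s,-s)$, $(2s^2,0)$, and $F_{21}=\sqrt{1+s^6}$. The weights $\Delta_H$ of $\{1,2\}$ and $\{3\}$ both equal $4s^4$. All other weights are $O(s^6)$. Let $s\to0$.

If $L$ is PSD, then $\|(L-I)x\|\le\|(L+I)x\|$, so $A=2L(I+L)^{-1}-I$ has norm at most $1$. Let $\sigma_i=\pm1$ indicate whether $i\in Y$. Since $L(I+L)^{-1}$ is the marginal kernel, $\operatorname{Cov}(\sigma_1,\sigma_j)=-A_{1j}A_{j1}$ for $j\ne1$. Cauchy–Schwarz gives

$$|\operatorname{Cov}(\sigma_1,\sigma_2)|+|\operatorname{Cov}(\sigma_1,\sigma_3)|\le1 .$$

Within distance $1/6$ of the target, $|\mathbb E\sigma_1\sigma_j|\ge2/3$ and $|\mathbb E\sigma_i|\le1/3$. The sum would then be at least $10/9$. ∎

### A.3 Proof of Lemma 2

**Normalization.** Choose an open convex cone $O\not\ni0$ in which the rays of the $u_i$ are dense. Choose $K$ *basis items* in $O$, and one more item in the interior of the cone they generate. Apply a linear map $P$ to the $u_i$, and a linear map $R_M$ to the $w_i$, so that in both families the basis items become positive multiples of $e_1,\dots,e_K$ and the extra item becomes $(1,\dots,1)$. This is possible for the $w_i$ by Cramer's rule and the sign hypothesis.

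The sign hypothesis persists, because all products are multiplied by one constant and the product for the basis is positive. By adjoining basis items, we see that corresponding smaller minors of the two families also have equal signs. For non-basis items they are nonzero. The transformed cone $O$ contains the closed positive orthant, except for $0$.

It suffices to show that, in these coordinates, the directions of $u_i$ and $w_i$ become uniformly close. We can then take $C_M=R_M^{-1}P$. If the $w_i$ do not depend on $M$, neither does $R_M$, and the directions must be equal.

**Ratios of coordinates.** Fix distinct coordinates $a,b,c$. For non-basis items with $u_{ic}>0$, put

$$x_i=\frac{u_{ia}}{u_{ic}},\quad y_i=\frac{u_{ib}}{u_{ic}},\quad\alpha_i=\frac{w_{ia}}{w_{ic}},\quad\beta_i=\frac{w_{ib}}{w_{ic}}.$$

The pairs $(x_i,y_i)$ are dense in a neighborhood of $[0,\infty)^2$. The minors of orders $1$ and $2$ show that the $\beta_i$ are ordered like the $y_i$. They also show that $\alpha_i=\phi_M(x_i)$ for an increasing function $\phi_M:\mathbb R\to\mathbb R$ with $\phi_M(0)=0$ and $\phi_M(1)=1$.

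We claim that for fixed $s,t\ge0$ and $0<h<h'$, and all large $M$,

$$\phi_M(s+h)-\phi_M(s)\le\phi_M(t+h')-\phi_M(t).\tag{4}$$

By density, choose items $i,j,k,l$ with

$$x_i<s,\quad s+h<x_j,\quad t<x_k,\quad x_l<t+h',\quad y_k<y_i<y_j<y_l,$$

$$x_j-x_i<y_j-y_i,\qquad y_l-y_k<x_l-x_k .$$

Project all vectors onto the coordinates $(a,b,c)$. Note that

$$\det\big[(x_i,y_i,1),(x_j,y_j,1),(\lambda,1,0)\big]=(x_j-x_i)-\lambda(y_j-y_i).$$

Hence $\det[u_i,u_j,\cdot]<0<\det[u_k,u_l,\cdot]$ near the direction $(1,1,0)$. Choose items $p,q$ near this direction with $u_{pc}>0>u_{qc}$.

Once $M$ exceeds these six indices, $\det[w_i,w_j,\cdot]<0<\det[w_k,w_l,\cdot]$ holds at $w_p$ and at $w_q$. Some positive combination of $w_p$ and $w_q$ equals $(\lambda,1,0)$ with $\lambda>0$, and the inequalities hold there too. Therefore

$$\alpha_j-\alpha_i<\lambda(\beta_j-\beta_i)<\lambda(\beta_l-\beta_k)<\alpha_l-\alpha_k,$$

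which implies (4).

If $0<x<m/n$, apply (4) to the $m$ equal subintervals of $[0,x]$ and the $n$ equal subintervals of $[0,1]$. Averaging gives $\phi_M(x)\le m/n$ for large $M$. Exchanging roles gives $\phi_M(x)\ge m/n$ when $x>m/n$. So $\phi_M(x)\to x$ for $x>0$. Consequently, for each fixed item in the open positive orthant, the direction of $w_i$ tends to that of $u_i$.

**Uniformity.** Suppose that along a subsequence the directions of $u_{i_M}$ and $w_{i_M}$ tend to unit vectors $v$ and $v'$. We must show that $v=v'$.

Take limits in the sign hypothesis with $K-1$ fixed items from the open orthant, and use density. This gives $(n^\top v)(n^\top v')\ge0$ for every $n\ne0$ such that $n^\perp$ meets the open orthant. These $n$ form an open set.

If $v,v'$ were independent, we could choose a positive vector $z\notin\operatorname{span}(v,v')$, and then $n\perp z,v$ with $n^\top v'=1$. For small $\epsilon>0$, the vector $n-\epsilon v$ would violate the inequality. So $v'=\pm v$, and the inequality excludes the minus sign. ∎

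### A.4 Proof of Lemma 3

Perturb $x$ so that $x\in X'$ and the derivative of $[u]$ has rank at least $2$ there. Such points are dense by analyticity. Then perturb $a$ so that $a^\top u(x)=0$ and the gradient of $a^\top u$ at $x$ is nonzero.

By the analytic inverse function theorem, a small neighborhood of $(a,x)$ in $\mathbb R^K\times X'$ has coordinates $(a,s,t)$, ranging over a product of balls, with $t=a^\top u(x)$. From now on $a$ varies over its ball. Let $Z_a\subseteq X'$ be the connected hypersurface $t=0$. Since $Z_a$ has codimension one, $[u]$ is nonconstant on every nonempty open subset of $Z_a$.

It suffices to show that $u(Z_a)$ spans $a^\perp$ for some $a$. Suppose instead that the maximal dimension of these spans is $r\le K-2$. Near a point $a$ attaining it, $r$ fixed values of $s$ give an analytic basis of the span. After shrinking the ball, orthogonal projection of a fixed vector gives an analytic $c(a)\perp u(Z_a)$ that is independent of $a$ as a vector. Call any such field $c$ *admissible*.

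For admissible $c$, the function $c(a)^\top u(x)$ vanishes at $t=0$. It does not vanish identically, since the coordinates of $u$ are linearly independent on every open set. Hence

$$c(a)^\top u(x)=\big(a^\top u(x)\big)^m\,h(a,x),$$

where $m\ge1$ and $h$ is analytic and not identically zero on $t=0$.

Hold $x$ fixed and differentiate in $a$, $m-1$ times in a direction $f$ and once in a direction $g$. For $x\in Z_a$ this gives

$$\big(\partial_g\partial_f^{m-1}c(a)\big)^\top u(x)=m!\,h(a,x)\,\big(f^\top u(x)\big)^{m-1}\,g^\top u(x).$$

Both sides are linear in $g$. So $u(x)$ is an eigenvector of a matrix that depends only on $a$ and $f$. That matrix has finitely many eigenvalues and $Z_a$ is connected, so

$$h(a,x)\,\big(f^\top u(x)\big)^{m-1}\ \text{ is constant on }Z_a.\tag{5}$$

Suppose $m\ge2$. Choose $a$ and $x\in Z_a$ with $h(a,x)\ne0$. For every $f\perp u(x)$ the constant in (5) is zero, so $f\perp u(x')$ for all nearby $x'\in Z_a$. Then $[u]$ is constant near $x$ on $Z_a$, a contradiction.

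Thus every admissible field has $m=1$. By (5), $h$ then equals an analytic function $\lambda(a)$ on $Z_a$. But $c(a)-\lambda(a)a$ is admissible and has $m\ge2$. This is again a contradiction. ∎

### A.5 Proof of Lemma 4

Let $Q=(H+H^\top)/2$. If $Q\succeq0$, then $H^{-1}$ is PSD and we are done. Otherwise choose $a$ with $a^\top Qa<0$. Since $Q$ is nonnegative on a hyperplane, it has exactly one negative eigenvalue.

Suppose $Qn=0$ with $n\ne0$. Choose $b\in\mathcal B$ with $b^\top n\ne0$. Some vector $a+tn$ is orthogonal to $b$, yet $Q$ is negative on it. So $Q$ is nonsingular, and $H=R(J+F)R^\top$ with $R$ invertible and $F$ skew.

Put $v=R^{-1}b$. The kernel takes the form (2), and $J$ is nonnegative on $v^\perp$. If $|v_1|<\|v'\|$, then $J$ would be negative on $(\|v'\|^2,-v_1v')\in v^\perp$. Hence $v$ or $-v$ lies in the light cone. Changing the sign of an embedding preserves principal minors. ∎

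### A.6 Proof of Theorem 1

Both families are valid, by Section 2 and Proposition 1. Assume that $L$ is valid.

**Step 1: tying the embeddings.** Fix $x_*$ and indices $p,q$ such that $u,\partial_pu,\partial_qu$ are independent at $x_*$. Draw $x_0,x_1,\dots$ independently from a positive density on $X$. Nonzero analytic functions vanish only on null sets, so almost surely:

- the sequence is dense in $X$;
- every $K\times K$ minor of $U$ and of $W$ is nonzero;
- any $K-3$ of the $u(x_i)$ form a basis together with $u,\partial_pu,\partial_qu$ at $x_*$.

Choose invertible $P$ and $R$ such that $Pu(x_a)$ and $Rw(x_a)$ are nonzero multiples of $e_a$ for $1\le a\le K$, and $Pu(x_0)=Rw(x_0)=(1,\dots,1)$.

Fix three coordinates. Project $Pu$ and $Rw$ onto them, and discard the $K-3$ items that project to zero. Call the projections $\bar u$ and $\bar w$. Products of corresponding $3\times3$ minors are nonzero and have constant sign, which becomes positive after negating $\bar w$ if necessary. By the third property, $\bar u/\|\bar u\|$ is a submersion at $x_*$. So the sampled directions are dense in an open subset of the sphere.

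Lemma 2, in dimension $3$, gives a linear map that sends each $\bar u(x_i)$ to a multiple of $\bar w(x_i)$. The three coordinate vectors and $(1,1,1)$ are eigenvectors of this map, so it is scalar. This holds for every triple of coordinates. Hence $Pu(x_i)$ and $Rw(x_i)$ are parallel for all $i$.

Put $C=R^{-1}P$. By continuity, $w(x)=d(x)Cu(x)$ wherever $u(x)\ne0$, with $d$ continuous. On $K$-subsets of the sample,

$$0<\det L_Y=\det C\cdot\det(U_Y)^2\prod_{x\in Y}d(x).$$

So all $d(x_i)$ have the same sign. After negating $d$ and $C$ if necessary, $d\ge0$ and $\det C>0$.

The set $X'=\{u\ne0,\ w\ne0\}$ is open and dense, and $d>0$ on it. Put $b=\sqrt d\,u$ on $X'$ and $b=0$ elsewhere. Then $L$ is equivalent to $b(x)^\top Cb(y)$.

**Step 2: the signature.** Let $H=C^{-1}$. Suppose that the embeddings of $K-1$ points $Y\subseteq X'$ span a hyperplane with unit normal $a$. Lemma 1 gives

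$$0\le\det L_Y=\det C\cdot\det(B_YB_Y^\top)\cdot a^\top Ha .$$

By Lemma 3 and continuity, $a^\top Ha\ge0$ whenever $a\perp b(x)$ for some $x\in X'$. Apply Lemma 4 with $\mathcal B=b(X')$. ∎

### A.7 Proofs of Corollaries 1 and 2

*Corollary 1.* Correlation functions are nonnegative, so an analytic correlation kernel is valid. Step 1 above gives $b$ and $C$ with $\det C>0$. Since $\|b\|^2\le\|C^{-1}\|\|u\|\|w\|$, we have $b\in L^2(\mu)$. A change of basis makes $\int bb^\top d\mu=I$.

For any $b$ with this normalization and any $C$ with $\det C>0$, put $H=C^{-1}-I$. For bounded $z$,

$$\det\Big(I+C\int(z-1)\,bb^\top d\mu\Big)=\det C\cdot\det\Big(H+\int z\,bb^\top d\mu\Big).$$

Lemma 1 extends to integrals by approximation with simple functions. Expanding both sides gives

$$\sum_{n\le K}\frac1{n!}\int\det\mathcal K_Y\prod_{x\in Y}(z(x)-1)\,d\mu^n=\sum_{n\le K}\frac1{n!}\int\det C\cdot\Delta_H(Y)\prod_{x\in Y}z(x)\,d\mu^n .$$

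A process with kernel $\mathcal K$ has at most $K$ points, and the left side is its probability generating functional. So the process exists exactly when the densities $\det C\cdot\Delta_H(Y)$ are nonnegative almost everywhere. Their total mass is $1$, as $z=1$ shows.

For $Y=\emptyset$ the condition is $\det(I-C)\ge0$. For nonempty $Y$ it holds if $H$ is PSD on each $b(x)^\perp$ with $b(x)\ne0$. Conversely, for the $b$ of Step 1 the densities are continuous on $X'$. The case $|Y|=K-1$ and Lemma 3 then give this condition on $H$, as in Step 2. ∎

*Corollary 2.* Choose $x_0$ with $u(x_0),w(x_0)\ne0$. Put

$$r(x)=L(x_0,x)L(x,x_0),\qquad Q(x,y)=L(x_0,x)L(x,y)L(y,x_0).$$

Then $r\not\equiv0$ and $\det Q_Y=\det L_Y\prod_{x\in Y}r(x)$. The minors of orders up to $3$ are real. Hence $r$ is real, and so are the sum and the product of $Q(x,y)$ and $Q(y,x)$. It follows that

$$\big(\overline{Q(x,y)}-Q(x,y)\big)\big(\overline{Q(x,y)}-Q(y,x)\big)=0 .$$

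By analyticity, one factor vanishes identically.

If $Q$ is real, then $Q(x,y)r(y)$ is a real analytic kernel with the same rank and degrees of freedom as $L$. Its minors are $\det L_Y\prod r(x)^2\ge0$. Apply Theorem 1, and divide the embeddings by $|r|$ where $r\neq0$.

If $Q$ is Hermitian, write $Q(x,y)=f(x)^\top G\overline{f(y)}$ with $f(x)=L(x_0,x)u(x)$ and $G$ Hermitian. Take a nonempty open set on which $r$ has a constant sign $\sigma=\pm1$. There $\sigma Q$ has nonnegative principal minors, so it is PSD. Since $f$ spans $\mathbb C^K$ on that set, $\sigma G\succeq0$. Hence $L$ is equivalent to $\sigma Q(x,y)/\sqrt{|r(x)r(y)|}$ on $\{r\neq0\}$.

A biorthogonal ensemble has correlation kernel $u(x)^\top(\int wu^\top d\mu)^{-1}w(y)$ (Borodin, 1998). Its minors of order $K$ are proportional to the density. In all three families these minors are a constant multiple of $|\det B_Y|^2$. ∎

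### A.8 Proof of Theorem 2

Almost surely the $u_i$ lie in $\Omega$ and are dense in it, any $K$ are independent, and the empirical law of their directions converges to an absolutely continuous law $\rho$ on the sphere. Fix such an outcome. Suppose that counterexamples exist for infinitely many $M$. We pass to subsequences freely.

By a diagonal similarity, assume $\|u_i\|=1$. Lemma 2 gives $L_{ij}=u_i^\top C_M\tilde u_j\,d_j$ with $\max_j\|\tilde u_j-u_j\|\to0$.

**Thinning.** Let $E$ consist of the $\lfloor\epsilon M\rfloor$ items with the largest $d_i$. Rescale $C_M$ so that $\min_{i\in E}d_i=1/M$. Put

$$\delta_i=\min(d_i,1/M),\qquad\eta=\epsilon/(2K),\qquad t_i=(1-\eta)\delta_i/d_i .$$

Form $Y^\circ$ by keeping each $i\in Y$ independently with probability $t_i$. Since $|Y|\le K$,

$$\Pr(Y\setminus E\subseteq Y^\circ\subseteq Y)\ge1-\epsilon/2,\qquad\Pr(Y^\circ=\emptyset)\ge\eta^K.\tag{6}$$

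With $T=\operatorname{diag}(t)$, the generating polynomial of $Y^\circ$ is proportional to $\det(I+L(I-T)+LTZ)$. The matrix $I+L(I-T)$ is invertible because $L\in P_0$. So $Y^\circ$ is the DPP with kernel $L^\circ=(I+L(I-T))^{-1}LT$. The inverse preserves the column space of $U$, and hence

$$L^\circ_{ij}=u_i^\top G_M\tilde u_j\,\delta_j$$

for some $G_M\in\mathbb R^{K\times K}$. By (6), the principal minors of $L^\circ$ are nonnegative and sum to at most $\eta^{-K}$.

**Compactness.** The measures that put mass $\delta_i$ at $u_i$ converge to a measure $\nu\le\rho$ of mass at least $\epsilon$. Suppose that $\|G_M\|\to\infty$ and $G_M/\|G_M\|\to G_0\ne0$.

The bound on minors of order $1$ gives $\int|u^\top G_0u|\,d\nu=0$. Since $\nu$ is nonzero and absolutely continuous, $G_0$ is skew. The bound on minors of order $2$ then gives $\iint(u^\top G_0u')^2\,d\nu\,d\nu=0$. So $G_0=0$, a contradiction.

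We may therefore assume $G_M\to G$. By density, the kernel $x^\top Gy$ is valid on $\Omega$. Put $L'_{ij}=\sqrt{\delta_i\delta_j}\,u_i^\top Gu_j$. Since $\sum_i\delta_i\le1$,

$$\sum_Y|\det L^\circ_Y-\det L'_Y|\le o(1)\sum_{|Y|\le K}\prod_{i\in Y}\delta_i=o(1).$$

Both normalizers are at least $1$, so $d_{\rm TV}(\mathbb P_{L^\circ},\mathbb P_{L'})\to0$. Together with (6), this gives the required coupling for large $M$.

**The limit kernel.** It remains to show that $L'$ is equivalent to a kernel in one of the two families. Let $r=\operatorname{rank}G$. If $r\le1$, use the symmetric kernel $(L'_{ii}L'_{jj})^{1/2}$.

Otherwise write $G=PR^\top$ with $P,R\in\mathbb R^{K\times r}$. Apply validity to the points $x_2+\tau h,x_2,\dots,x_r$ of $\Omega$, with $\tau$ small. This gives

$$\det\big(P^\top[h,x_2,\dots,x_r]\big)\,\det\big(R^\top[h,x_2,\dots,x_r]\big)\ge0\qquad\text{for all }h\in\mathbb R^K.$$

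For generic $x_2,\dots,x_r$ the first factor is a nonzero linear form in $h$, so the second vanishes on its kernel. Varying the $x_j$ shows that $P^\top h=0$ implies $R^\top h=0$. Hence $G=PCP^\top$ with $C$ invertible, and the minors of order $r$ give $\det C>0$.

The set $\mathcal B=P^\top\Omega\setminus\{0\}$ is open in $\mathbb R^r$. So every hyperplane that meets $\mathcal B$ is spanned by points of $\mathcal B$. By Lemma 1, $H=C^{-1}$ satisfies the hypothesis of Lemma 4. Both families are closed under positive scaling of embeddings, so $L'$ has the required form. This contradicts the choice of counterexamples. ∎

### A.9 Proof of Theorem 3

Deciding whether a bipartite graph on $n$ vertices has a biclique with at least $k$ edges is NP-complete (Peeters, 2003). We construct short certificates for negative answers. Step 2 is in the spirit of Coxson (1994). Step 3 is a quantitative form of the fact that principal minors determine a generic matrix up to diagonal similarity and transposition (Loewy, 1986).

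**Step 1: amplifying the accuracy.** Fix a constant $c$, and let $P$ be a DPP on $n$ items with $P(\emptyset)\ge1/2$. Take $N=\operatorname{poly}(n)$ independent copies, where $N^\gamma>2n^{2c+1}$. Let $\widehat L$ be an output of the generator that approximates this product, on $M=nN$ items.

The affinity $\sum_Y\sqrt{P_1(Y)P_2(Y)}$ of two distributions lies between $1-d_{\rm TV}$ and $(1-d_{\rm TV}^2)^{1/2}$. Suppose that, under $\widehat L$, the law of each block given any outcome of the earlier blocks were farther than $n^{-c}$ from $P$. Summing over one block at a time would bound the affinity by

$$(1-n^{-2c})^{N/2}<\exp(-M^{1-\gamma}),$$

contrary to the hypothesis. So for some block $S$ and earlier outcome $Y_0$, the conditional law is within $n^{-c}$ of $P$.

Let $T$ be the set of later items, and let $I_T$ be its diagonal indicator. The conditional weights are $\det(\widehat L+I_T)_{Y_0\cup Y\cup T}$ for $Y\subseteq S$. The weight of $\emptyset$ is positive. So the conditional law is a DPP whose kernel is a Schur complement. This kernel can be computed from the seed, $S$ and $Y_0$, and these data certify that it lies in $P_0$. Positive scaling, diagonal similarity and transposition preserve $P_0$, so we allow them in certificates too.

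**Step 2: a robust instance.** Assume $1\le k\le n^2$. For a left vertex $i$ and a right vertex $j$, put $G_{ij}=2n$ on edges and $G_{ij}=-2n^3$ on non-edges. All other entries are zero, so $G_Y^2=0$ for every $Y$. With $\tau=2nk-\frac12$, define $L^0=I-G-\mathbf 1\mathbf 1^\top/\tau$. Then

$$\det L^0_Y=1-\big(|Y|+\mathbf 1^\top G_Y\mathbf 1\big)/\tau .$$

This is negative exactly when $Y$ is a biclique with at least $k$ edges. Its absolute value is at least $1/(2\tau)$, so the Sherman–Morrison formula bounds $\|(L^0_Y)^{-1}\|$ by a polynomial in $n$.

Hence there is $\delta=1/\operatorname{poly}(n)$ such that entrywise perturbations of size $\delta$ change the sign of no principal minor. A certified $P_0$ matrix within $\delta$ of $L^0$ therefore proves that there is no such biclique.

**Step 3: existence of a certificate.** Assume there is no such biclique. For a matrix $L$, write $Q_{ij}=L_{1i}L_{ij}L_{j1}$. Consider the entries $L_{ij}$ and the polynomials

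$$(Q_{ij}-Q_{ji})(Q_{jl}Q_{li}-Q_{lj}Q_{il}),\qquad i,j,l>1\text{ distinct}.\tag{7}$$

Their product is a nonzero polynomial of degree $O(n^3)$. So it is nonzero at some $L$ within $\delta/2$ of $L^0$ whose entries are multiples of $1/q$, for an integer $q=\operatorname{poly}(n)$. Each factor then has absolute value at least $q^{-9}$, and $L\in P_0$.

Apply Step 1 to $L/s$, where $s=\operatorname{poly}(n)$ makes $\det(I+L/s)\le2$. Principal minors are ratios of probabilities. After rescaling, we obtain a certified $L'$ whose principal minors of orders up to $3$ approximate those of $L$ to any prescribed inverse-polynomial accuracy.

The following quantities are polynomials of bounded degree in those minors:

$$L_{ii},\quad L_{1i}L_{i1},\quad Q_{ij}+Q_{ji},\quad Q_{ij}Q_{ji},\quad Q_{ij}Q_{jl}Q_{li}+Q_{ji}Q_{lj}Q_{il}.$$

By the quadratic formula, each pair $(Q'_{ij},Q'_{ji})$ is close to $(Q_{ij},Q_{ji})$ or to its reverse. If one or two pairs of a triangle were reversed, the last quantity would change by approximately a value of (7), up to sign. This is impossible when the accuracy is high enough. So all pairs are reversed or none is. After transposing $L'$ if necessary, none is.

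Apply the diagonal similarity that makes $L'_{1i}=L_{1i}$ for $i>1$. The products $L_{1i}L_{i1}$ show that the first columns are close. The $Q_{ij}$ and the diagonal then show that all other entries are close. For a large enough constant $c$, the result is within $\delta$ of $L^0$. Thus an NP-complete problem lies in coNP. ∎
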